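\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,indentfirst}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ozn}{Definition}[section]
\newtheorem{zau}{Remark}[section]
\newtheorem{exm}{Example}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{\textbf{The price of linearity in robust extrapolation of stochastic sequences with stationary increments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Minimax estimation of the functional $A_N\xi=\sum_{k=0}^Na(k)\xi(k)$ from the past of a vector sequence with strictly stationary $n$th increments is studied. The increments are only known to be bounded in $L^p$, and the error is measured in $L^r$, where $1\le r\le p\le\infty$. For every pair $(p,r)$ we find the order of the largest factor, over all functionals and all dimensions, by which the best linear estimate can be worse than the best estimate. The factor is less than $1.783$ if $r\le2\le p$, and it equals $1$ if $r=p\in\{1,2,\infty\}$. In all other cases its exact order is $\log N$. For scalar sequences the factor is unbounded for exactly the same pairs. There it is at most of order $\log N$ and at least of order $(\log N/\log\log N)^{1-\delta}$, where $\delta<1/2$ is the distance from $1/2$ to $[1/p,1/r]$. For $1<p<\infty$ the minimax error of every functional is determined up to constants depending only on $p$ and $r$. Up to these constants, moving averages of order $N$ with periodic coefficients and a random phase are least favorable.

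\medskip
\noindent\textbf{Keywords:} Stationary increments; Minimax-robust extrapolation; Nonlinear estimate; Moment class; Least favorable sequence; Maximal inequality.

\medskip
\noindent\textbf{Mathematics Subject Classification:} Primary: 60G25, 62C20, Secondary: 60G10, 60G42, 62M20, 47B35

\section{Introduction}

The extrapolation theory of Kolmogorov and Wiener was carried over to processes with stationary $n$th increments by Yaglom (1955). It gives the best linear estimate when the spectral density is known. Grenander (1957) replaced this knowledge by a bound on the variance and treated extrapolation as a game. His minimax approach was developed for many classes of spectral densities; see Franke (1985), the survey by Kassam and Poor (1985), and, for vector sequences, Moklyachuk and Masyutka (2012).

Luz and Moklyachuk (2013) applied this approach to the functional
\begin{equation}\label{A}
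A_N\xi=\sum_{k=0}^Na(k)\xi(k)
\end{equation}
of a sequence with stationary $n$th increments which is observed at negative times. They expressed the mean square error through a Hankel matrix. For their basic class $D_0$, a weighted bound on the variance of the increments, they gave conditions under which a moving average of order $N$ is least favorable.

These works use linear estimates. For spectral classes and quadratic loss nothing is lost by this, because such classes contain Gaussian sequences. The argument is no longer available if the increments are known to be bounded, if their variance may be infinite, or if large errors are penalized by a higher power. One then has to ask whether a minimax linear estimate is close to minimax at all, and how far from it it can be.

The corresponding question for a Gaussian mean was studied by Donoho, Liu and MacGibbon (1990). They showed that linear estimates lose a bounded factor on orthosymmetric quadratically convex sets, and can lose an unbounded factor on $\ell_p$ bodies with $p<2$. In control theory, nonlinear controllers do not improve the optimal $\ell_2$ gain (Khargonekar and Poolla (1986)), but may improve the optimal peak gain (Stoorvogel (1995)). Linear prediction with infinite variance was investigated by Cambanis and Soltani (1984), and universal nonlinear prediction under moment conditions by Morvai and Weiss (2011).

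In this article the question is answered for the functional \eqref{A}, with increments bounded in $L^p$ and error measured in $L^r$, $1\le r\le p\le\infty$. Let $\Pi_{p,r}(N)$ be the largest ratio of the linear minimax error to the minimax error, taken over all dimensions and all matrix coefficients $a(0),\dots,a(N)$. We prove that
\[
\begin{array}{ll}
\Pi_{p,r}(N)=1, & \text{if } r=p\in\{1,2,\infty\},\\[2pt]
\Pi_{p,r}(N)<1.783, & \text{if } r\le2\le p,\\[2pt]
c_{p,r}\log N\le\Pi_{p,r}(N)\le1+\frac12\lceil\log_2(N+1)\rceil, & \text{in all other cases.}
\end{array}
\]
The last upper bound already holds for the estimate which replaces all future increments by zero. So in the third case, for suitable functionals, linear processing of the past increments gains only a constant factor, while nonlinear processing gains the largest possible order. This happens, for example, for bounded increments and the loss $|x|^{2+\varepsilon}$, however small $\varepsilon>0$ is. The linear estimates fail on a single sequence, even if its distribution is known.

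The main step is the lower bound of order $\log N$ in Section 7. The dimension of the example there grows with $N$. For scalar sequences, Section 6 gives the same division of the pairs $(p,r)$ with a smaller power of the logarithm, and the exact scalar order is left open. Section 4 identifies the quantity which replaces the norm of the Hankel matrix when nonlinear estimates are allowed.

\section{Stationary increment sequences. Moment classes}

Let $I$ and $J$ be finite sets, each carrying strictly positive probability weights $\pi$. For a random vector with values in $\R^I$ or $\R^J$ put
\[
\|X\|_p=\Big(\sum_\alpha\pi_\alpha\E|X^\alpha|^p\Big)^{1/p},
\]
with the essential supremum for $p=\infty$. Put $\langle Z,Y\rangle=\sum_{\beta\in J}\pi_\beta\E Z^\beta Y^\beta$. Conjugate exponents are marked by a prime. Throughout, $1\le r\le p\le\infty$, and unspecified positive constants depend only on the exponents involved.

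Fix an order $n\ge1$ and a step $\mu\ge1$. The increments of a sequence $\xi(m)\in\R^I$ are
\[
X_m=\xi^{(n)}(m,\mu)=\sum_{l=0}^n(-1)^l\binom nl\xi(m-l\mu).
\]

\begin{ozn}
The class $\D_p$ consists of all strictly stationary sequences $X=(X_m)_{m\in\Z}$ in $\R^I$ with $\|X_0\|_p\le1$. A sequence $\xi$ is admissible if its increments belong to $\D_p$.
\end{ozn}

Let the coefficients in \eqref{A} be real $J\times I$ matrices, and let $\sum_kd_\mu(k)x^k=(1-x^\mu)^{-n}$. We use the algebraic identity of Luz and Moklyachuk (2013, Section 3):
\[
A_N\xi=BX-V\xi,\qquad BX=\sum_{k=0}^Nb(k)X_k,\qquad b(k)=\sum_{m=k}^Na(m)d_\mu(m-k).
\]
Here $V\xi$ is a linear function of the observed values $\xi(-1),\dots,\xi(-\mu n)$. The map $a\mapsto b$ is a bijection. We put $b(k)=0$ outside $0\le k\le N$.

An estimate of $BX$ from the past of $X$ gives an estimate of $A_N\xi$ with the same error. Conversely, every $X\in\D_p$ is the increment sequence of some $\xi$ with $\xi(-1)=\dots=\xi(-\mu n)=0$. Each past value of this $\xi$ is a finite linear combination of past values of $X$. Hence the two minimax problems are equivalent, both for linear and for arbitrary estimates, and we work with $BX$.

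\begin{ozn}
An estimate is a Borel function $G=g(X_{-1},\dots,X_{-Q})\in\R^J$, where $Q$ is any positive integer. It is linear if $G=\sum_{k=1}^Qh(k)X_{-k}$ with $J\times I$ matrices $h(k)$. The minimax errors are
\[
\Delta_{p,r}=\inf_G\sup_{X\in\D_p}\|BX-G\|_r,\qquad
\Delta^{\lin}_{p,r}=\inf_{G\ \mathrm{linear}}\ \sup_{X\in\D_p}\|BX-G\|_r .
\]
For a given $X$, let $\Delta_r(X)$ be the infimum of $\|BX-G\|_r$ over all $G$ measurable with respect to $(X_m)_{m<0}$. Let $\Delta_r^{\lin}(X)$ be the infimum over the linear estimates.
\end{ozn}

\begin{ozn}
The price of linearity $\Pi_{p,r}(N)$ is the supremum of $\Delta^{\lin}_{p,r}/\Delta_{p,r}$ over all weighted sets $I,J$ and all nonzero $(b(0),\dots,b(N))$. The supremum restricted to $|I|=|J|=1$ is denoted by $\Pi^1_{p,r}(N)$.
\end{ozn}

Both quantities are at least $1$ and do not decrease in $N$. Since the weights are probabilities,
\begin{equation}\label{mono}
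\Delta_{p,r}\le\Delta_{s,s}\qquad\text{for } r\le s\le p .
\end{equation}
By H\"older's inequality,
\begin{equation}\label{test}
\langle BX,Y\rangle\le\|Y\|_{r'}\,\Delta_r^{\lin}(X)
\qquad\text{if }\ \E Y^\beta X_m^\alpha=0\ \text{ for all }\alpha,\beta\text{ and all }m<0 .
\end{equation}
For $r<\infty$ the Hahn--Banach theorem gives such a $Y$ with $\|Y\|_{r'}\le1$ and $\langle BX,Y\rangle=\Delta_r^{\lin}(X)$.

The following construction is used several times. Take independent copies of a random string of length $Q$, and multiply each copy by its own independent symmetric sign. Place the copies one after another along $\Z$, and shift the result by an independent phase, uniform modulo $Q$. We call the outcome the \emph{block sequence} of the string. It is strictly stationary.

\section{Minimax-robust method of extrapolation}

We first show that the infimum and the supremum may be interchanged when $r<\infty$. The argument is the compactness argument of Fan (1953). It is run once for arbitrary and once for linear estimates. Accordingly, let $v$ denote $\sup_{\D_p}\Delta_r(X)$ or $\sup_{\D_p}\Delta_r^{\lin}(X)$.

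Fix $Q>N$ and $X\in\D_p$. Let $v_Q(X)$ be the infimum of the errors of those estimates of the given kind which use only $X_{-Q},\dots,X_{-1}$. The block sequence $X'$ of $(X_1,\dots,X_Q)$ belongs to $\D_p$. With probability $1-N/Q$ the times $0,\dots,N$ lie in one block. Given such a phase, the $r$th power of the error of any estimate of $BX'$ is at least $v_Q(X)^r$. For arbitrary estimates this follows by conditioning on the signs and on the other blocks. For linear estimates the other blocks contribute an independent centered term, which is removed by Jensen's inequality. Therefore
\begin{equation}\label{vQ}
v_Q(X)\le(1-N/Q)^{-1/r}v\qquad\text{for all }X\in\D_p .
\end{equation}

Let $w$ be any number larger than the right side, and let $X^1,\dots,X^l\in\D_p$. Consider the vectors in $\R^l$ which dominate $(\|BX^i-g(X^i)\|_r^r)_{i\le l}$ for some $g$ of memory $Q$. Here $g$ is bounded in the first case and linear in the second. These vectors form a convex set. If it did not meet $(-\infty,w^r)^l$, separation would give a mixture $X$ of the $X^i$ with $v_Q(X)\ge w$. Since $\D_p$ is closed under mixtures, this contradicts \eqref{vQ}. So the sets
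\[
\{g:\ \|BX-g(X)\|_r\le w\},\qquad X\in\D_p,
\]
have the finite intersection property.

For linear estimates these sets are closed subsets of a finite-dimensional space. The set which corresponds to independent signs is bounded. Hence they have a common point.

For arbitrary estimates, consider first the sequences with values in $(\varepsilon\Z)^I$. Then $g$ is given by countably many numbers, which we allow to lie in $[-\infty,\infty]$. The space of such $g$ is compact, and the above sets are closed by Fatou's lemma. So they have a common point. Its infinite values occur with probability zero for each of these sequences, and we replace them by $0$. A general $X\in\D_p$ is rounded towards zero to this lattice. The rounded sequence lies in $\D_p$, and $BX$ changes by $O(\varepsilon)$, uniformly in $X$.

Letting $\varepsilon\to0$ and $Q\to\infty$, we see that the minimax error is at most $v$ in both cases. The opposite inequality is trivial, and we obtain the following lemma.

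\begin{lem}\label{minimax}
If $r<\infty$, then $\Delta_{p,r}=\sup_{X\in\D_p}\Delta_r(X)$ and $\Delta^{\lin}_{p,r}=\sup_{X\in\D_p}\Delta^{\lin}_r(X)$.
\end{lem}

Next we bound what any estimate can gain over $G=0$. Let $X\in\D_p$, let $L\ge1$ be an integer, and let $U$ be uniform on $\{0,\dots,L-1\}$. Multiply $X$ on each interval $[U+jL,U+(j+1)L)$ by a symmetric sign $\epsilon_j$, where $X$, $U$ and the signs are independent. The resulting sequence $X'$ lies in $\D_p$, and its past does not involve $\epsilon_0$. For any estimate $G$ based on $X'$,
\[
\E\big[\epsilon_0(BX'-G)\mid X\big]=\sum_k\Lambda_L(k+1)b(k)X_k,\qquad \Lambda_L(x)=\big(1-|x/L-1|\big)_+ ,
\]
because $\mathrm P(U\le k<U+L)=\Lambda_L(k+1)$. Hence
\begin{equation}\label{tri}
\Big\|\sum_k\Lambda_L(k+1)b(k)X_k\Big\|_r\le\Delta_{p,r}.
\end{equation}
For $1\le x\le2^l$ we have $\frac12\sum_{j=0}^{l-1}\Lambda_{2^j}(x)+\Lambda_{2^l}(x)=1$. Indeed, this holds at the powers of two, and the left side is linear between them. Taking $l=\lceil\log_2(N+1)\rceil$ gives the upper bound of this article.

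\begin{thm}\label{upper}
For all $1\le r\le p\le\infty$ and every functional,
\[
\Delta^{\lin}_{p,r}\le\sup_{X\in\D_p}\|BX\|_r\le\Big(1+\tfrac12\lceil\log_2(N+1)\rceil\Big)\Delta_{p,r}.
\]
\end{thm}

\begin{exm}
Let $\xi$ be scalar, $\mu=1$ and $A_N\xi=\xi(N)$. Then $b(k)=\binom{N-k+n-1}{n-1}$ and $\Delta^{\lin}_{p,r}\le\sum_kb(k)=\binom{N+n}{n}$. Inequality \eqref{tri} with $X\equiv1$ and $L=N+1$ gives $\Delta_{p,r}\ge\frac1{N+1}\binom{N+n+1}{n+1}$. So for a single future value, linear estimates lose at most the factor $n+1$.
\end{exm}

\section{Martingale method of extrapolation. Least favorable moving averages}

Let $1<p<\infty$. By an \emph{array} we mean a family $z_{t,i}\in\R^I$, $t,i\in\Z$, which vanishes unless $0\le i-t\le N$ and satisfies $z_{t+Q,i+Q}=z_{t,i}$ for some $Q\ge1$. Put
\[
(\Gamma z)_{t,j}=\ind_{\{j\le t\}}\sum_ib(i-j)z_{t,i},\qquad
[z]_p=\Big(\frac1Q\sum_{i=1}^Q\sum_\alpha\pi_\alpha\Big(\sum_t|z^\alpha_{t,i}|^2\Big)^{p/2}\Big)^{1/p}.
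\]
Define $[\Gamma z]_r$ by the same formula, and let
\begin{equation}\label{H}
H_{p,r}=\sup_{z\ne0}\ [\Gamma z]_r\big/[z]_p .
\end{equation}
For $p=r=2$ the different values of $t$ do not interact, and $H_{2,2}$ is the norm of the Hankel matrix $(b(k+l))_{k,l\ge0}$.

Given an array, take independent standard Gaussian variables $\varepsilon_t$ and form the moving average
\begin{equation}\label{MA}
X_i=\sum_{t=i-N}^iz_{t,i}\,\varepsilon_t .
\end{equation}
After a uniform random shift modulo $Q$ it is stationary, with $\|X_0\|_p=\|\varepsilon_0\|_p[z]_p$. Suppose that the origin falls at $j$. Then the functional equals $\sum_{t\ge j}(\Gamma z)_{t,j}\varepsilon_t$ plus a function of $(\varepsilon_t)_{t<j}$, and the observations are functions of $(\varepsilon_t)_{t<j}$. By Jensen's inequality,
\begin{equation}\label{MAlow}
\Delta_r(X)\ge\|\varepsilon_0\|_r\,[\Gamma z]_r .
\end{equation}

For the opposite bound we use the inequalities of Burkholder and Davis (see Burkholder (1973)). For finitely many real martingale differences $d_t$ they state that
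\[
\Big\|\sum d_t\Big\|_r\le C_r\Big\|\Big(\sum d_t^2\Big)^{1/2}\Big\|_r\quad(1\le r<\infty),\qquad
\Big\|\Big(\sum d_t^2\Big)^{1/2}\Big\|_p\le C_p\Big\|\sum d_t\Big\|_p\quad(1<p<\infty).
\]
Let $X\in\D_p$, and let $\E_t$ be the conditional expectation given $(X_m)_{m\le t}$. Put $z_{t,i}=(\E_t-\E_{t-1})X_i$ for $0\le i-t\le N$, and $z_{t,i}=0$ otherwise. The error of the conditional mean at the origin $j$ is
\[
Z_j=\sum_ib(i-j)(X_i-\E_{j-1}X_i)=\sum_t(\Gamma z)_{t,j},
\]
a sum of martingale differences. For each outcome, let $\tilde z$ be the $Q$-periodic array which agrees with $z$ for $1\le i\le Q$. Then $\Gamma\tilde z$ agrees with $\Gamma z$ for $1\le j\le Q-N$. Stationarity, the two inequalities and $r\le p$ give
\[
(1-N/Q)\|Z_0\|_r^r\le C_r^r\,\E[\Gamma\tilde z]_r^r\le(C_rH_{p,r})^r\big(\E[\tilde z]_p^p\big)^{r/p}\le(2C_pC_rH_{p,r})^r .
\]
Let $Q\to\infty$. Together with Lemma \ref{minimax} and \eqref{MAlow}, this proves the next theorem.

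\begin{thm}\label{formula}
Let $1<p<\infty$ and $1\le r\le p$. For every functional, in every dimension,
\[
c_{p,r}H_{p,r}\le\Delta_{p,r}\le C_{p,r}H_{p,r}.
\]
The lower bound is obtained on randomly shifted periodic moving averages \eqref{MA} of order $N$.
\end{thm}

\begin{zau}
For $r=p$, a bound on $H_{p,p}$ is a square function estimate for the translates of the Hankel matrix. Such estimates are known as $R$-boundedness; see Weis (2001).
\end{zau}

\section{Least favorable sequences in the case $r\le2\le p$ and at the endpoints}

Let $r\le2\le p$ and $X\in\D_p$. Choose $Y$ as in \eqref{test}, with $\|Y\|_{r'}\le1$ and $\langle BX,Y\rangle=\Delta_r^{\lin}(X)$. All coordinates of $X$ and $Y$ lie in $L^2$. Write $X_m^\alpha=\sigma_\alpha x_{m\alpha}$ and $Y^\beta=\tau_\beta y_\beta$, where $\sigma_\alpha,\tau_\beta$ are their $L^2$ norms. Zero coordinates can be ignored.

We use the construction of Krivine (1977). Let $\kappa=\ln(1+\sqrt2)$, so that $\sinh\kappa=1$, and put
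\[
\Phi_\pm x=\bigoplus_{k\ge0}(\pm1)^k\Big(\frac{\kappa^{2k+1}}{(2k+1)!}\Big)^{1/2}x^{\otimes(2k+1)} .
\]
These maps send unit vectors to unit vectors, and
\[
(\Phi_+x,\Phi_+x')=\sinh\kappa(x,x'),\qquad(\Phi_+x,\Phi_-y)=\sin\kappa(x,y).
\]
With an isonormal Gaussian process $W$, define
\[
\tilde X_m^\alpha=\sigma_\alpha\sign W(\Phi_+x_{m\alpha}),\qquad
\tilde Y^\beta=\tau_\beta\sign W(\Phi_-y_\beta).
\]
Then $\tilde X\in\D_p$ and $\|\tilde Y\|_{r'}\le1$, because $p,r'\ge2$. Each $\tilde Y^\beta$ is centered and independent of the past of $\tilde X$, because the underlying Gaussian variables are uncorrelated. Standard jointly Gaussian variables with correlation $\varrho$ have signs with correlation $\frac2\pi\arcsin\varrho$. Hence $\E\tilde Y^\beta\tilde X_m^\alpha=\frac{2\kappa}\pi\E Y^\beta X_m^\alpha$, and
\[
\Delta_r(\tilde X)\ge\langle B\tilde X,\tilde Y\rangle=\frac{2\kappa}\pi\Delta_r^{\lin}(X).
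\]
If $p=r=2$, take instead $\tilde X_m^\alpha=W(X_m^\alpha)$ and $\tilde Y^\beta=W(Y^\beta)$, and no factor is lost. Lemma \ref{minimax} transfers these inequalities to the minimax errors.

If $p=r=\infty$, the estimate $G=0$ has error at most $\max_\beta\sum_{k,\alpha}|b_{\beta\alpha}(k)|$. No estimate does better when all $X_m^\alpha$ are independent signs.

If $p=r=1$, the estimate $G=0$ has error at most $\max_\alpha\pi_\alpha^{-1}\sum_{k,\beta}\pi_\beta|b_{\beta\alpha}(k)|$. Take the block sequence of a string of length $N+1$ whose only nonzero entry is $(N+1)/\pi_\alpha$, placed in a maximizing coordinate $\alpha$. Exactly one nonzero entry falls in $[0,N]$. Its position is uniform, and its sign is independent of the position and of the past. Again no estimate does better. We collect these facts.

\begin{thm}\label{good}
If $r\le2\le p$, then $\Pi_{p,r}(N)\le\pi/(2\ln(1+\sqrt2))<1.783$ for all $N$. If $r=p\in\{1,2,\infty\}$, then $\Pi_{p,r}(N)=1$.
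\end{thm}

\section{Least favorable sequences in the cases $p<2$ and $r>2$. Scalar functionals}

The pairs $r\le p$ not covered by Theorem \ref{good} are those with
\begin{equation}\label{bad}
1<p<2\qquad\text{or}\qquad2<r<\infty .
\end{equation}
From now on we assume \eqref{bad}. Put $s=p$ in the first case and $s=r$ in the second. By \eqref{mono} and Theorem \ref{formula},
\begin{equation}\label{red}
\Delta_{p,r}\le CH_{s,s}.
\end{equation}

\subsection{One-sided correlations}

Let $\mathcal A$ be a finite alphabet with disjoint subsets $\mathcal A_0,\mathcal A_1$, and let $\mathcal C$ be a finite set. For a small $\gamma>0$ we shall realize
\begin{equation}\label{rho}
\rho(u,v)=\prod_{c\in\mathcal C}\Big(\ind_{\{u_c=v_c\}}+\gamma\,\ind_{\{u_c\in\mathcal A_0,\ v_c\in\mathcal A_1\}}\Big),\qquad u,v\in\mathcal A^{\mathcal C},
\end{equation}
as a matrix of correlations, with bounds independent of $\mathcal A$ and $\mathcal C$.

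Fix $1<q<2$ and write $\zeta^*=|\zeta|^{q-1}\sign\zeta$. Let $|\zeta|$ be uniform on $\{1,2\}$, and let $m_i\in[-1,1]$ be the mean of $\sign\zeta$ given $|\zeta|=i$. Then
\[
\E\zeta=\tfrac12(m_1+2m_2),\qquad\E\zeta^*=\tfrac12(m_1+2^{q-1}m_2).
\]
These two linear forms are independent because $q\ne2$. So there is $\varepsilon=\varepsilon(q)>0$ such that $\E\zeta$ and $\E\zeta^*$ can be prescribed freely in $[0,\varepsilon]$. The same asymmetry between $\zeta$ and $\zeta^*$ underlies the positivity of the numerical index of real $L^q$ (Mart\'in, Mer\'i and Popov (2011)).

Take independent variables $\zeta_{c,a}$ of this kind, $c\in\mathcal C$, $a\in\mathcal A$, with $\E\zeta_{c,a}=\varepsilon\ind_{\mathcal A_1}(a)$ and $\E\zeta^*_{c,a}=\varepsilon\ind_{\mathcal A_0}(a)$. Let $\lambda=\E|\zeta|^q=(1+2^q)/2$. The variables
\[
x_v=\prod_c\lambda^{-1/q}\zeta_{c,v_c},\qquad y_u=\prod_c\lambda^{-1/q'}\zeta^*_{c,u_c}
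\]
have norm exactly $1$ in $L^q$ and $L^{q'}$, respectively. Moreover $\E y_ux_v=\rho(u,v)$ with $\gamma=\varepsilon^2/\lambda$.

We now change the exponents by means of stable variables, as in Maurey (1974). The probability space above is finite, so its $L^q$ is isometric to a finite-dimensional $\ell_q$. Let $\mathcal S$ send the coordinate vectors to independent copies of a symmetric $q$-stable variable $Z$. Then $\|\mathcal Sx\|_t=\|Z\|_t\|x\|_q$ for $1\le t<q$. The functional $\mathcal Sx\mapsto\E y_ux$ has norm at most $1/\|Z\|_1$ on a subspace of $L^1$. By the Hahn--Banach theorem it is represented by some $\tilde y_u$ with $\|\tilde y_u\|_\infty\le1/\|Z\|_1$.

If $p<2$, choose $q\in(p,2)$ and put $X(v)=\mathcal Sx_v/\|Z\|_p$ and $Y(u)=\|Z\|_p\tilde y_u$. If $r>2$, do the same with $r'$ in place of $p$, exchanging $\mathcal A_0$ with $\mathcal A_1$ and $X$ with $Y$, and rescale so that $|X(v)|\le1$. In this case $X(v)$ can then be replaced by a random sign whose conditional mean, given all the previous variables, is $X(v)$. This proves the following lemma.

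\begin{lem}\label{state}
Under \eqref{bad} there are $\gamma,C>0$, depending only on $p$ and $r$, such that every matrix \eqref{rho} has the form
\[
\rho(u,v)=\E\,Y(u)X(v),\qquad\|X(v)\|_p\le1,\qquad\|Y(u)\|_{r'}\le C .
\]
If $r>2$, the variables $X(v)$ can be taken with values $\pm1$.
\end{lem}

\subsection{A scalar functional}

Let $K\ge2$, $s_*=\max(s,s')$, $M=\lceil K^{s_*}\rceil$ and $L_k=(2M)^{k-1}$. Consider
\begin{equation}\label{scal}
BX=\sum_{k=1}^K\frac1M\sum_{m=1}^MX_{mL_k}.
\end{equation}
Its horizon is less than $Q=(2M)^K$.

Identify the integers $0\le i<Q$ with their $K$ digits in base $2M$. Apply Lemma \ref{state} with $\mathcal A_0=\{0,\dots,M-1\}$ and $\mathcal A_1=\{M,\dots,2M-1\}$. Then $\rho\ge0$, and $\rho(j,i)=0$ for $i<j$. Let $(X_m,Y_m)$ be the block sequence of the string $(X(i),Y(i))_{0\le i<Q}$. Then $X\in\D_p$ and $\E Y_0X_m=0$ for $m<0$.

For $1\le m\le M$ we have $\rho(j,j+mL_k)=\gamma$ whenever the $k$th digit of $j$ lies in $[M-m,M)$. Hence $\E Y_0X_{mL_k}\ge\gamma m/(2M)$, and \eqref{test} gives
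\begin{equation}\label{scallow}
\Delta_r^{\lin}(X)\ge\gamma K/(4C).
\end{equation}

To bound $H_{s,s}$, let $z$ be an array and put $\sigma_i^2=\sum_tz_{t,i}^2$. The $k$th summand of \eqref{scal} contributes to $(\Gamma z)_{t,j}$ the terms $z_{t,i}/M$ with $i=j+mL_k$ and $j\le t\le i$. We split them into three groups.

(a) \emph{Terms with $i-t<L_k$.} For given $t$ and $j$ there is at most one such term. So the $\ell_2$ norm in $t$ is at most $M^{-1}(\sum_m\sigma^2_{j+mL_k})^{1/2}$. Averaging the $s$th powers over $j$, we find that this part has $[\,\cdot\,]_s$ norm at most $M^{-1+\max(1/s,1/2)}[z]_s\le M^{-1/s_*}[z]_s$.

(b) \emph{Terms with $i-t\ge L_k$ and $t-j<L_k$.} Let $\sigma_{i,m}^2$ be the sum of $z_{t,i}^2$ over $(m-1)L_k<i-t\le mL_k$, so that $\sum_m\sigma^2_{i,m}\le\sigma_i^2$. The $\ell_2$ norm in $t$ is at most $M^{-1}\sum_m\sigma_{j+mL_k,m}$. Apply Jensen's inequality, average over $j$, and use $M^{-1}\sum_m\sigma^s_{i,m}\le M^{-\min(1,s/2)}\sigma_i^s$. This part also has norm at most $M^{-1/s_*}[z]_s$.

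(c) \emph{The remaining terms.} Here both $i-t$ and $t-j$ lie in $[L_k,L_{k+1})$. Let $z^k$ be the restriction of $z$ to $i-t\in[L_k,L_{k+1})$, and let $w^k$ be the sum of these terms. It is a restriction of an average of shifts of $z^k$, so $[w^k]_s\le[z^k]_s$. The $z^k$ have disjoint supports, and so do the $w^k$. Comparing the $\ell_2$ and $\ell_s$ norms on $\R^K$ gives $[\sum_kw^k]_s\le K^{|1/s-1/2|}[z]_s$.

Thus $H_{s,s}\le K^{|1/s-1/2|}+2$. Since $\log Q\le CK\log K$, a horizon $N$ allows $K$ of order $\log N/\log\log N$. Now \eqref{red}, \eqref{scallow} and Theorem \ref{good} give the classification in the scalar case.

\begin{thm}\label{scalar}
The sequence $\Pi^1_{p,r}(N)$ is bounded if and only if $r\le2\le p$ or $r=p\in\{1,\infty\}$. In all other cases, for large $N$,
\[
\Pi^1_{p,r}(N)\ge c_{p,r}\Big(\frac{\log N}{\log\log N}\Big)^{1-\delta},\qquad
\delta=\operatorname{dist}\big(\tfrac12,[\tfrac1p,\tfrac1r]\big)<\tfrac12 .
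\]
\end{thm}

\section{Least favorable sequences in the cases $p<2$ and $r>2$. Vector functionals}

In \eqref{scal} each factor of the product \eqref{rho} is tied to one time scale, and the bound for the nonlinear error contains a power of $K$. We now let the scale of a factor depend on the state of the factors of coarser scales. A step at one scale then reassigns all the finer scales. The correlations remain one-sided, while the averaging operators of the different scales satisfy a maximal inequality, as conditional expectations along a filtration do.

\subsection{The construction}

Let $K\ge2$, and let $R$ be a large integer, to be fixed in Section 7.2. Let $\mathcal C$ be the set of all maps
\[
c:\{1,\dots,K\}\times\Z_R\to\Z_K .
\]
Each $c\in\mathcal C$ carries a \emph{label} $y_c=(\eta_c,\theta_c)\in\mathcal Y=\Z_R^K\times\Z_2^K$. Given $y\in\mathcal Y^{\mathcal C}$, define recursively for $k=1,\dots,K$
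\[
\chi_k(y)=\sum_{c\in\Sigma_1\cup\dots\cup\Sigma_{k-1}}\eta_c(k)\in\Z_R,\qquad
\Sigma_k=\big\{c\notin\Sigma_1\cup\dots\cup\Sigma_{k-1}:\ c(k,\chi_k(y))=0\big\}.
\]
The \emph{level} $\ell_c(y)$ equals $k$ if $c\in\Sigma_k$, and equals $K+1$ if $c$ lies in none of these sets. The recursion gives three properties.

\begin{itemize}
\item[(P1)] If $k\le K$ and $\ell_c(y)\ge k$, then a change of $y_c$ does not change $\Sigma_1,\dots,\Sigma_k$. In particular, $\ell_c(y)$ does not depend on $y_c$.
\item[(P2)] The sets $\Sigma_1,\dots,\Sigma_k$ depend only on the components $\eta_c(i)$ with $i\le k$.
\item[(P3)] For fixed $y$ and uniform $c$, we have $\mathrm P(\ell_c(y)=k)=K^{-1}(1-1/K)^{k-1}$ for $k\le K$.
\end{itemize}

Let $\mathcal U$ be the set of pairs $(\omega,y)$, where $\omega$ is a multiset of $K-1$ elements of $\mathcal C$. Give it the distribution under which these elements and all the labels are independent and uniform. Define $\mathcal V$ in the same way with $K$ elements. Integrals and norms below refer to these distributions.

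For $u=(\omega,y)\in\mathcal U$ and $x=(c,\bar y)\in\mathcal C\times\mathcal Y$, let $u\oplus x\in\mathcal V$ be obtained by adding $c$ to $\omega$ and replacing the label $y_c$ by $\bar y$. If $u$ is random and $x$ is uniform and independent of it, then $u\oplus x$ has the distribution of $\mathcal V$. So the operator $Sf(u)=\E_xf(u\oplus x)$ is a contraction in every $L^q$.

Let $w_k(\omega,y)$ be the number of elements of $\omega$ in $\Sigma_k$, counted with multiplicity. Define
\[
P_kf(u)=\ind_{\{w_k(u)=0\}}\,K\,\E_x\big[\ind_{\{\ell_c(y)=k\}}f(u\oplus x)\big],\qquad P=\sum_{k=1}^KP_k .
\]
Given $v=u\oplus x$, the added element is uniform among the $K$ elements of $v$, and its old label is uniform. With (P1), this shows that the adjoint is
\begin{equation}\label{adj}
P_k^*g(\omega,y)=\ind_{\{w_k(\omega,y)=1\}}\,\E_{y_e}\,g(\omega-e,y).
\end{equation}
Here $e$ is the unique element of $\omega$ in $\Sigma_k$, and $\E_{y_e}$ averages over its label. Thus $P_k^*1\le1$, and $P_k1\le1$ by (P3). So both operators are contractions in every $L^q$. Again by (P3),
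\begin{equation}\label{mass}
\int P_k1\ge(1-1/K)^{2(K-1)}\ge1/8 .
\end{equation}

Put $\tau_k(y)=\sum_{c\in\Sigma_1\cup\dots\cup\Sigma_k}\theta_c(k)\in\Z_2$. To each point of $\mathcal U\cup\mathcal V$ attach the \emph{word}
\[
\big((w_1,\tau_1),\dots,(w_K,\tau_K)\big).
\]
Order the letters by $w$ first and then by $\tau$, and order the words lexicographically. There are $\binom{2K}K2^K\le8^K$ words with $\sum_kw_k\le K$. Let the \emph{time} $T\in\{0,\dots,8^K-1\}$ of a point be the rank of its word among them.

Let $v=u\oplus(c,\bar y)$. If $\ell_c(y)=k\le K$, then by (P1) the words of $u$ and $v$ have the same first $k-1$ letters, and $w_k(v)=w_k(u)+1$. If $\ell_c(y)=K+1$, the two words coincide. In all cases
\begin{equation}\label{forward}
T(u\oplus x)\ge T(u).
\end{equation}

Let $\lambda_t$ be the function on $\mathcal U\cup\mathcal V$ which gives the length of the common beginning of the word of a point and the word of rank $t$. When the label of an element $c$ of level $k$ is resampled, the vector $(\tau_k,\dots,\tau_K)$ becomes uniform. Indeed, condition on the new $\eta_c$; this fixes all the sets $\Sigma_i$, and $\theta_c(i)$ is a summand of $\tau_i$ for every $i\ge k$. Therefore, for all $t$ and all integers $a\ge0$,
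\begin{equation}\label{mix}
P_k\ind_{\{\lambda_t\ge k-1+a\}}\le2^{-a},\qquad P_k^*\ind_{\{\lambda_t\ge k-1+a\}}\le2^{-a}.
\end{equation}

\subsection{A maximal inequality}

Fix an integer $m\ge2$ and functions $g_1,\dots,g_K\ge0$ on $\mathcal U$. Put
\[
g=\sum_kg_k,\qquad F_k=P_k^*g_k,\qquad F_{<j}=\sum_{k<j}F_k,\qquad F=\sum_kF_k .
\]
Our aim is to bound $\|F\|_m$ by a multiple of $\|g\|_m$ which does not depend on $K$. As in the proof of the dual form of Doob's inequality (Garsia (1973)), telescoping gives
\begin{equation}\label{tele}
\|F\|_m^m\le m\sum_j\int F_j(F_j+F_{<j})^{m-1}
\le m2^{m-2}\sum_j\Big(\|F_j\|_m^m+\int g_jP_j(F_{<j}^{m-1})\Big).
\end{equation}
The sum $\sum_j\|F_j\|_m^m$ is at most $\|g\|_m^m$ and at most $\|F\|_m^m$. Hence it is at most $\|g\|_m\|F\|_m^{m-1}$.

Fix $j$ and put
\[
W(c,y)=\ind_{\{\ell_c(y)\ge j\}}\big(K\ind_{\{c(j,\chi_j(y))=0\}}-1\big).
\]
Then $|W|\le K$ and $K\ind_{\{\ell_c(y)=j\}}\le1+W(c,y)$. Consequently
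\begin{equation}\label{split}
\int g_jP_j(F_{<j}^{m-1})\le\int g_jS(F^{m-1})+\mathcal E_j,\qquad
\mathcal E_j=\E_{u,x}\big[g_j(u)W(c,y)F_{<j}(u\oplus x)^{m-1}\big].
\end{equation}
The first terms on the right add up to $\int gS(F^{m-1})\le\|g\|_m\|F\|_m^{m-1}$. It remains to show that $\mathcal E_j$ is small.

For $v\in\mathcal V$ and an element $e$ of its multiset, put $f_e(v)=F_{\ell_e}(v)$ if $\ell_e<j$, and $f_e(v)=0$ otherwise. Then $0\le f_e\le F$. By \eqref{adj} and (P1), $f_e$ does not depend on the label of $e$, and $F_{<j}(v)$ is the sum of $f_e(v)$ over the distinct elements $e$ of $v$.

Suppose that $v=u\oplus x$ and $W(c,y)\ne0$. Then $\ell_c(y)\ge j$, so only the elements $e$ of $\omega$ contribute to this sum. By (P1), they contribute only if $\ell_e(y)<j$.

Fix $\omega$ and expand $F_{<j}^{m-1}$ into at most $K^{m-1}$ products $f_{e_1}\cdots f_{e_{m-1}}$ with $e_i\in\omega$. Fix one such product, let $\mathcal B=\{e_1,\dots,e_{m-1}\}$ and $l=|\mathcal B|$, and fix the labels outside $\mathcal B$. The independent variables that remain are $x$ and the labels $y_e$, $e\in\mathcal B$. Put
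\[
W_{\mathcal B}(c,y)=W(c,y)\prod_{e\in\mathcal B}\ind_{\{\ell_e(y)<j\}},\qquad
\Psi(\phi_0,\dots,\phi_{m-1})=\E\big[W_{\mathcal B}\,\phi_0\phi_1\cdots\phi_{m-1}\big].
\]
Here $\phi_0$ is any complex function of these variables which does not depend on $x$, and $\phi_i$, $i\ge1$, is any complex function which does not depend on $y_{e_i}$. The contribution of our product to $\mathcal E_j$ is the value of $\Psi$ at $\phi_0=g_j(u)$ and $\phi_i=f_{e_i}(u\oplus x)$. We bound $\Psi$ in two ways.

\emph{First bound.} The inequality of Finner (1992) states that $\E\prod_i|\phi_i|\le\prod_i\|\phi_i\|_d$ for functions of independent variables, provided that each variable enters at most $d$ of the functions. Here it applies with $d=m-1$, so
\begin{equation}\label{finner}
|\Psi|\le K\prod_i\|\phi_i\|_{m-1}.
\end{equation}

\emph{Second bound.} Let $|\phi_i|\le1$ for all $i$. We use the repeated Cauchy--Schwarz argument of Babai, Nisan and Szegedy (1992). Take two independent copies, numbered $0$ and $1$, of each label $y_e$, $e\in\mathcal B$. For $\epsilon\in\{0,1\}^{\mathcal B}$, let $y^\epsilon$ use copy $\epsilon_e$ at $e$.

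For fixed $x$, apply the Cauchy--Schwarz inequality once for each $e\in\mathcal B$. Each application duplicates $y_e$ and removes the functions $\phi_i$ with $e_i=e$. This gives
\[
\big|\E_y[W_{\mathcal B}\phi_0\cdots\phi_{m-1}]\big|^{2^l}\le\E\prod_\epsilon W_{\mathcal B}(c,y^\epsilon)\,\phi_0^\epsilon(y^\epsilon),
\]
where $\phi_0^\epsilon$ is $\phi_0$ or its conjugate, according to the parity of $\epsilon$. Average over $x$, on which $\phi_0$ does not depend. By Jensen's inequality,
\begin{equation}\label{box}
|\Psi|^{2^l}\le\E\,\Big|\E_c\prod_\epsilon W_{\mathcal B}(c,y^\epsilon)\Big| .
\end{equation}

For fixed labels, $W_{\mathcal B}(c,y^\epsilon)$ depends on $c$ only through the values $c(k,\chi_k(y^\epsilon))$, $k\le j$. The values of a uniform $c$ at distinct arguments are independent. Suppose that $\chi_j(y^0)$ differs from all $\chi_j(y^\epsilon)$ with $\epsilon\ne0$. Then the value $c(j,\chi_j(y^0))$ occurs only in the factor $K\ind_{\{c(j,\chi_j(y^0))=0\}}-1$, which has mean zero. So the inner mean in \eqref{box} vanishes unless
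\[
\ell_e(y^0)<j\ \text{ for all }e\in\mathcal B,\qquad\text{and}\qquad\chi_j(y^0)=\chi_j(y^\epsilon)\ \text{ for some }\epsilon\ne0 .
\]
For a given $\epsilon\ne0$ this event has probability at most $1/R$. To see this, choose $e$ with $\epsilon_e=1$ and consider the component $\eta_e(j)$ of copy $0$. It does not affect $y^\epsilon$. By (P2), it does not affect the sets $\Sigma_1,\dots,\Sigma_{j-1}$ of $y^0$. When $\ell_e(y^0)<j$, it is a uniform summand of $\chi_j(y^0)$.

Thus $|\Psi|^{2^l}\le K^{2^l}2^l/R$, and by homogeneity
\begin{equation}\label{infty}
|\Psi|\le2KR^{-2^{-m}}\prod_i\|\phi_i\|_\infty .
\end{equation}

The multilinear Riesz--Thorin theorem (Bergh and L\"ofstr\"om (1976), Section 4.4), applied to \eqref{finner} and \eqref{infty} with weights $1-1/m$ and $1/m$, gives
\[
|\Psi|\le\varepsilon_R\prod_i\|\phi_i\|_m,\qquad\varepsilon_R=K\big(2R^{-2^{-m}}\big)^{1/m}.
\]
Use $f_e\le F$ and apply H\"older's inequality over the labels outside $\mathcal B$. Then sum over the products, and apply H\"older's inequality over $\omega$. The result is
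\[
|\mathcal E_j|\le\varepsilon_RK^{m-1}\|g_j\|_m\|F\|_m^{m-1}.
\]
Choose $R$ so large that $\varepsilon_RK^m\le1$. Then \eqref{tele} and \eqref{split} give $\|F\|_m\le3m2^{m-2}\|g\|_m$.

Finally, let $\phi\ge0$ and $g\ge0$ be given. Let $g_k$ be the restriction of $g$ to the set where $k$ is the first index that maximizes $P_k\phi$. Then $\int g\max_kP_k\phi=\int F\phi$, and duality gives the following lemma.

\begin{lem}\label{maximal}
Let $m\ge2$ be an integer and let $R\ge R_0(K,m)$. Then for all $\phi\ge0$ on $\mathcal V$,
\[
\big\|\max_{k\le K}P_k\phi\big\|_{m'}\le3m2^{m-2}\|\phi\|_{m'} .
\]
\end{lem}

\subsection{A square function estimate}

For each rank $t$ let $\Gamma_tf=\ind_{\{T\le t\}}P(\ind_{\{T\ge t\}}f)$. Fix $2<q<\infty$ and an integer $m>q/2$, and take $R$ as in Lemma \ref{maximal}. Put $\sigma=(q/2)'$ and $\nu=\sigma/m'$, so that $\nu>1$. Let $(g_t)$ be a family of functions on $\mathcal U$.

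Suppose that $P_k$ links $u$ with $v$ and that $T(u)\le t\le T(v)$. Then the word of rank $t$ begins with the $k-1$ letters common to $u$ and $v$. Hence $|\Gamma_t^*g_t|\le\sum_{a,a'\ge0}G_t^{a,a'}$, where
\[
G_t^{a,a'}=\sum_k\ind_{\{\lambda_t=k-1+a'\}}P_k^*\big(\ind_{\{\lambda_t=k-1+a\}}|g_t|\big).
\]
At each point at most one $k$ contributes to this sum. Let $\phi\ge0$. The Cauchy--Schwarz inequality and the second part of \eqref{mix} give
\[
\int(G_t^{a,a'})^2\phi\le2^{-a}\sum_k\int\ind_{\{\lambda_t=k-1+a\}}\,g_t^2\,P_k\big(\phi\ind_{\{\lambda_t=k-1+a'\}}\big).
\]
By H\"older's inequality and the first part of \eqref{mix}, the last factor is at most $2^{-a'/\nu'}(P_k\phi^\nu)^{1/\nu}$. Therefore
\[
\int\sum_t(G_t^{a,a'})^2\phi\le2^{-a-a'/\nu'}\int\Big(\sum_tg_t^2\Big)\big(\max_kP_k\phi^\nu\big)^{1/\nu}
\le C\,2^{-a-a'/\nu'}\Big\|\sum_tg_t^2\Big\|_{q/2}\|\phi\|_\sigma ,
\]
where the last step uses Lemma \ref{maximal} and $\nu m'=\sigma$. Take the supremum over $\|\phi\|_\sigma\le1$, take square roots, and sum the geometric series in $a$ and $a'$. This gives the first inequality below, and the second is its dual.

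\begin{lem}\label{square}
Let $2<q<\infty$ and $R\ge R_0(K,q)$. With a constant $C_q$ independent of $K$,
\[
\Big\|\Big(\sum_t|\Gamma_t^*g_t|^2\Big)^{1/2}\Big\|_q\le C_q\Big\|\Big(\sum_t|g_t|^2\Big)^{1/2}\Big\|_q,\qquad
\Big\|\Big(\sum_t|\Gamma_tf_t|^2\Big)^{1/2}\Big\|_{q'}\le C_q\Big\|\Big(\sum_t|f_t|^2\Big)^{1/2}\Big\|_{q'} .
\]
\end{lem}

\subsection{The exact order of the price of linearity}

Let $N\ge64$ and $K=\lfloor\log_8N\rfloor$, and take $R$ from Lemma \ref{square} with $q=\max(s,s')$. Write $Pf(u)=\sum_vP(u,v)f(v)$.

Suppose first that $1<p<2$, so that $s=p$. Take $I=\mathcal V$ and $J=\mathcal U$, with their distributions as weights, and put
\[
b_{uv}(k)=P(u,v)\,\ind_{\{T(v)-T(u)=k\}} .
\]
By \eqref{forward}, $b(k)=0$ unless $0\le k\le N$. For an array $z$ and $i\in\Z$, put $f_t^i(v)=z^v_{i+t,\,i+T(v)}$. Then
\[
(\Gamma z)^u_{i+t,\,i+T(u)}=(\Gamma_tf_t^i)(u)
\]
for every rank $t$, and the left side is zero for all other integers $t$. Apply the second inequality of Lemma \ref{square} for each $i$, raise it to the power $s$, and average over a period in $i$. This gives $H_{s,s}\le C$. By \eqref{red}, $\Delta_{p,r}\le C$.

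For the linear error, regard a point $(\omega,y)$ as an element of $\mathcal A^{\mathcal C}$ with $\mathcal A=\{0,\dots,K\}\times\mathcal Y$. Its entry at $c$ consists of the multiplicity of $c$ in $\omega$ and the label $y_c$. Apply Lemma \ref{state} with $\mathcal A_0=\{0\}\times\mathcal Y$ and $\mathcal A_1=\{1\}\times\mathcal Y$.

Let $u\in\mathcal U$ and $v\in\mathcal V$. If $\rho(u,v)\ne0$, then at each entry where $u$ and $v$ differ the multiplicity increases by one. Since $v$ has exactly one more element than $u$, there is exactly one such entry. So $\rho(u,v)=\gamma$ if $v=u\oplus(c,\bar y)$ with $c\notin\omega$, and $\rho(u,v)=0$ otherwise. In particular, $\rho(u,v)=0$ when $T(v)<T(u)$, by \eqref{forward}. Also $\rho(u,v)=\gamma$ whenever $P(u,v)>0$, because $w_k(u)=0$ and $\ell_c(y)=k$ imply $c\notin\omega$.

Take independent copies $(X^{(i)},Y^{(i)})$, $i\in\Z$, of the family from Lemma \ref{state}, and multiply each copy by its own independent symmetric sign. Put
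\[
X_m^v=X^{(m-T(v))}(v),\qquad Y^u=Y^{(-T(u))}(u).
\]
Then $X\in\D_p$, $\|Y\|_{r'}\le C$, and
\[
\E Y^uX_m^v=\rho(u,v)\,\ind_{\{m=T(v)-T(u)\}} .
\]
This vanishes for $m<0$. By \eqref{mass}, $\langle BX,Y\rangle=\gamma\int P1\ge\gamma K/8$. So \eqref{test} gives $\Delta_r^{\lin}(X)\ge\gamma K/(8C)$.

Now suppose that $2<r<\infty$, so that $s=r$. Take $I=\mathcal U$ and $J=\mathcal V$, replace $P$ by $P^*$ and $T$ by $N-T$, and exchange $\mathcal A_0$ with $\mathcal A_1$. The operators $\Gamma_t$ are then replaced by $\Gamma^*_{N-t}$, which are covered by the first inequality of Lemma \ref{square}. The matrix $\rho$ is transposed, and $\int P^*1=\int P1$. The argument above applies without any other change. We have proved the following theorem.

\begin{thm}\label{example}
Assume \eqref{bad} and let $N\ge64$. There are finite weighted sets $I,J$, a functional of horizon $N$ and a sequence $X\in\D_p$ such that
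\[
\Delta_{p,r}\le C_{p,r},\qquad\Delta_r^{\lin}(X)\ge c_{p,r}\log N .
\]
If $r>2$, all coordinates of $X$ can be taken with values $\pm1$.
\end{thm}

Combining it with Theorems \ref{upper} and \ref{good}, we arrive at the main result.

\begin{thm}\label{main}
Let $1\le r\le p\le\infty$ and $N\ge2$, and let the order $n$ and the step $\mu$ of the increments be arbitrary. The price of linearity, taken over all dimensions, satisfies the following.
\begin{enumerate}
\item If $r=p\in\{1,2,\infty\}$, then $\Pi_{p,r}(N)=1$.
\item If $r\le2\le p$, then $\Pi_{p,r}(N)\le\pi/(2\ln(1+\sqrt2))$.
\item In all other cases, $c_{p,r}\log N\le\Pi_{p,r}(N)\le1+\frac12\lceil\log_2(N+1)\rceil$.
\end{enumerate}
\end{thm}

\begin{zau}
The test variables $Y$ in Sections 6 and 7 are centered. So the lower bounds also hold for affine estimates, for their limits in $L^r$, and for coefficients chosen with full knowledge of the distribution of $X$.
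\end{zau}

\section{Conclusions}

We have compared linear and arbitrary minimax estimates of finite-horizon functionals of sequences with strictly stationary $n$th increments, for all moment bounds and losses with $1\le r\le p\le\infty$. Linear estimates are minimax up to a universal factor exactly when $r\le2\le p$ or $r=p\in\{1,\infty\}$. This is true both for scalar and for vector sequences. In every other case the largest loss over all dimensions has exact order $\log N$. For $1<p<\infty$ the minimax error itself is equivalent to the quantity \eqref{H}, and periodic moving averages take the place of the stationary ones of the mean square theory.

For scalar sequences, or in a fixed dimension, the exact order of the loss is not determined here. Theorems \ref{upper} and \ref{scalar} place it between $(\log N/\log\log N)^{1-\delta}$ and $\log N$.

\end{document}
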